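# A three-lines proof of the strong converse for entanglement-breaking channels with classical feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding and Wilde bounded the probability of successfully sending a classical message over a finite-dimensional entanglement-breaking channel with classical feedback and no initial shared entanglement. Their bound is exponential in the number of channel uses and is governed by the sandwiched Rényi Holevo information. It also holds for arbitrary finite-dimensional channels when the encoder does not entangle its inputs. We give a short proof of the same bound, in both settings and for every Rényi order $\alpha>1$. The proof deforms the receiver's state with a complex parameter and applies Hadamard's three-lines theorem once, to the success probability. Apart from linear algebra, its only other tool is the separating hyperplane theorem. It needs no data-processing inequality, no Lieb–Thirring inequality, and no operator convexity.

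## 1 Introduction

A quantum channel $\mathcal N$ can carry classical messages reliably at every rate below its *Holevo information*

$$
\chi(\mathcal N)\equiv\sup_{\{p(x),\rho_x\}}\Big[H\Big(\sum_x p(x)\mathcal N(\rho_x)\Big)-\sum_x p(x)H(\mathcal N(\rho_x))\Big],
\tag{1.1}
$$

where $H$ is the von Neumann entropy [Hol98, SW97]. Product inputs suffice for this. A channel is *entanglement-breaking* (EB) if applying it to one part of a bipartite state always leaves a separable state. For such channels, neither entangled inputs [Sho02] nor classical feedback from the receiver [BN05] make a higher rate achievable.

A *strong converse* says more: at rates above capacity, the probability of correct decoding tends to zero. It was proved for product inputs in [ON99, Win99] and for EB channels in [WWY14]. Recent preprints establish it for the unassisted classical capacity of all finite-dimensional channels [CT26, BT26]. Ding and Wilde [DW18, Theorem 5] treated classical feedback. For $n$ uses of an EB channel, or of any channel with a nonentangling encoder, they showed that communication at rate $R$ succeeds with probability

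$$
p_{\rm succ}\le 2^{-n\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\left(R-\widetilde\chi_\alpha(\mathcal N)\right)}.
\tag{1.2}
$$

Here $\widetilde\chi_\alpha$ is the sandwiched Rényi Holevo information.

Their proof tracks a sandwiched Rényi relative entropy through the protocol (see also the textbook account in [KLW]). Even with its dispensable steps removed, it rests on three substantial facts about matrices:

1. the data-processing inequality for that relative entropy [FL13, Bei13];
2. King's norm inequality for separable operators, which comes from the Lieb–Thirring inequality [Kin03];
3. operator convexity of $u\mapsto u^{(1-\alpha)/\alpha}$, which enters a minimax argument identifying $\widetilde\chi_\alpha$ with an information radius [WWY14].

Related adaptive problems have been treated with amortized divergences [WBHK20, DKQ+23], again using data processing. Cheng and Gao [CG24] give a one-line proof of the hypothesis-testing bound used at the final measurement. Wilde [Wil26] gives an elementary feedback converse for noiseless and erasure channels. We know of no earlier proof of (1.2) that avoids the three facts above, and our purpose is to give one.

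The method is complex interpolation [Cal64, Kos84]. Its closest precedent is Beigi's proof of data processing [Bei13], and the matrix powers in (4.3) below are of the standard kind used there and in the vector-valued treatment of [BST18]. George, Berta, and Tomamichel [GBT26] have recently interpolated between non-signalling and unrestricted operations to find a strong converse exponent for state redistribution.

We also borrow three ideas from quantum information theory. The separability of the two parties' systems was observed in [BN05]. Comparison with a useless channel follows [Nag01, PV10, CMW16, DW18]. Realizing a decomposition of a state by measuring its purification is the construction of [HJW93].

## 2 Summary of results

We prove (1.2) under the hypotheses of [DW18]: all systems are finite-dimensional, the parties start without entanglement, and either the channel is EB or the encoder is nonentangling. The proof has three steps.

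1. Each channel output used by the protocol is written as the value at $z=1/\alpha$ of a family $V(z)V(z)^\dagger$, with $V$ holomorphic. On the line $\operatorname{Re}z=0$, all these families lie below one common state. On the line $\operatorname{Re}z=1$, their traces are at most $q$, where $q$ is any number larger than $2^{(\alpha-1)\widetilde\chi_\alpha(\mathcal N)}$.

2. Operator inequalities and trace bounds pass through a round of the protocol by positivity. The receiver's final state therefore has a family of the same kind. It lies below a message-independent state on the first line and has trace at most $q^n$ on the second.

3. With $L$ messages, the deformed success probability is at most $1/L$ on the first line and at most $q^n$ on the second. The three-lines theorem gives (1.2).

The saving comes from carrying the family itself through the protocol. An interpolation proof of a divergence inequality must pass from a divergence to a holomorphic family and back again, and the return requires duality and Hölder's inequality for Schatten norms. We need only the outward step, which is an explicit formula. Families can also be averaged, and this takes the place of operator convexity.

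Appendix A proves the limit needed to deduce the strong converse from (1.2).

## 3 Preliminaries

### 3.1 Notation and two classical theorems

All Hilbert spaces are finite-dimensional, all sums are finite, and $\log$ has base two. A channel is a completely positive, trace-preserving linear map. Powers of a positive semidefinite operator $G$, including complex powers, are taken on its support and are zero on its kernel. In particular, $G^0$ is the support projection.

Let $\mathbb S\equiv\{z\in\mathbb C:0\le\operatorname{Re}z\le1\}$. We use the following two theorems.

**Three-lines theorem** [BL76, Lemma 1.1.2]. Let $g$ be entire and bounded on $\mathbb S$. If $|g(it)|\le a$ and $|g(1+it)|\le b$ for all real $t$, then $|g(\theta)|\le a^{1-\theta}b^\theta$ for $0<\theta<1$.

**Separating hyperplane theorem.** If $U,C\subseteq\mathbb R^\ell$ are nonempty, convex, and disjoint, then some $p\ne0$ satisfies $p\cdot u\le p\cdot c$ for all $u\in U$ and $c\in C$.

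### 3.2 Protocols with classical feedback

We use the model of [DW18, Section 3.2]. Alice has a uniformly random message $m\in\{1,\dots,L\}$, and an $n$-round protocol has rate $R$ if $L\ge2^{nR}$. She prepares a state of her memory $A_0'$ depending on $m$. Independently, Bob prepares his memory $B_0'$ together with a classical register $X_0$, and sends $X_0$ to her. Round $k$ runs as follows.

1. Alice applies an encoding channel $A_{k-1}'X_{k-1}\to A_k'A_k$.
2. She sends $A_k$ through $\mathcal N$, and Bob receives $B_k$.
3. Bob applies a channel $B_kB_{k-1}'\to X_kB_k'$ and returns the classical register $X_k$.

In the last round Bob keeps everything, so that $B_n'=B_nB_{n-1}'$, and he decodes with a measurement $\{\Lambda_m\}$. Let $\beta_k^m$ denote the state of $B_k'$ given the message $m$. Then $\beta_0^m$ does not depend on $m$, and

$$
p_{\rm succ}=\frac1L\sum_m\operatorname{Tr}[\Lambda_m\beta_n^m].
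\tag{3.1}
$$

As in [DW18], the hypotheses enter only through the following property.

> **(S)** For every $m$ and $k$, the state of $A_kB_{k-1}'$ just before the $k$th channel use is separable.

An encoder is *nonentangling*, in the sense of [DW18], if for every $m$ and $k$ the state of $A_k'A_kB_{k-1}'$ at that time is a mixture of threefold product states. This gives (S) immediately.

For an EB channel, (S) holds for every protocol, because the state given $m$ stays separable between Alice and Bob [BN05]. Indeed, it starts separable, and local channels and the transfer of a classical register preserve separability. A use of $\mathcal N$ maps each product term $a_{A_k'A_k}\otimes b_{B_{k-1}'}$ to $(\mathrm{id}\otimes\mathcal N)(a)\otimes b$. This is separable across $A_k':B_kB_{k-1}'$ since $\mathcal N$ is EB.

Under (S), write the state of $A_kB_{k-1}'$ as $\sum_y\rho^m_{k,y}\otimes\gamma^m_{k,y}$, where the $\rho^m_{k,y}$ are states and $\gamma^m_{k,y}\ge0$. Let $\mathcal D_k$ be Bob's channel in round $k$ with $X_k$ traced out. Then

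$$
\beta_{k-1}^m=\sum_y\gamma^m_{k,y},\qquad
\beta_k^m=\mathcal D_k\Big(\sum_y\mathcal N(\rho^m_{k,y})\otimes\gamma^m_{k,y}\Big).
\tag{3.2}
$$

The channel $\mathcal D_k$ does not depend on $m$.

### 3.3 The Rényi Holevo information

For $\alpha>1$ and states $\omega,\sigma$, define

$$
\widetilde Q_\alpha(\omega\Vert\sigma)\equiv
\operatorname{Tr}\Big[\Big(\sigma^{\frac{1-\alpha}{2\alpha}}\,\omega\,\sigma^{\frac{1-\alpha}{2\alpha}}\Big)^\alpha\Big]
\tag{3.3}
$$

if $\operatorname{supp}\omega\subseteq\operatorname{supp}\sigma$, and $\widetilde Q_\alpha(\omega\Vert\sigma)\equiv+\infty$ otherwise. The sandwiched Rényi relative entropy is $\widetilde D_\alpha\equiv\frac1{\alpha-1}\log\widetilde Q_\alpha$ [MDS+13, WWY14]. The associated Holevo information is

$$
\widetilde\chi_\alpha(\mathcal N)\equiv\sup_{\{p(x),\rho_x\}}\inf_\sigma\widetilde D_\alpha(\rho_{XB}\Vert\rho_X\otimes\sigma),
\qquad
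\rho_{XB}\equiv\sum_xp(x)|x\rangle\langle x|\otimes\mathcal N(\rho_x),
$$

where we may take all $p(x)>0$. Evaluating (3.3) block by block gives

$$
q_\alpha\equiv2^{(\alpha-1)\widetilde\chi_\alpha(\mathcal N)}
=\sup_{\{p(x),\rho_x\}}\inf_\sigma\sum_xp(x)\,\widetilde Q_\alpha(\mathcal N(\rho_x)\Vert\sigma).
\tag{3.4}
$$

Choosing $\sigma$ maximally mixed shows that $q_\alpha$ is finite.

## 4 Strong converse

Fix $\alpha>1$ and put $\theta\equiv1/\alpha$. A *family* is a function

$$
\omega(z)=V(z)V(z)^\dagger,
$$

where $V(z)$ is a matrix, possibly rectangular, whose entries are entire and bounded on $\mathbb S$. Families are closed under sums, tensor products, and completely positive maps. The new factors are, respectively, the block row $[V_1\ V_2]$, the product $V_1\otimes V_2$, and the block row $[K_1V\ K_2V\ \cdots]$ formed from Kraus operators.

For states $\omega,\sigma$ and a number $q>0$, we write $\omega\prec(\sigma,q)$ if some family satisfies

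$$
\omega(\theta)=\omega,\qquad
\omega(it)\le\sigma,\qquad
\operatorname{Tr}\omega(1+it)\le q
\qquad\text{for all }t\in\mathbb R.
\tag{4.1}
$$

The first lemma constructs such families for channel outputs. The second carries them through one round.

**Lemma 1.** *Let $\omega_1,\dots,\omega_\ell$ be output states of a channel $\mathcal N$, and let $q>q_\alpha$. Then there is a state $\sigma$ such that $\omega_x\prec(\sigma,q)$ for every $x$.*

*Proof.* We first find finitely many states $\sigma_j$ and a probability vector $(\lambda_j)$ such that

$$
\sum_j\lambda_j\,\widetilde Q_\alpha(\omega_x\Vert\sigma_j)<q\qquad\text{for every }x,
\tag{4.2}
$$

with every $\widetilde Q_\alpha(\omega_x\Vert\sigma_j)$ finite. This is the usual argument for the existence of a mixed strategy. Let $C$ be the convex hull of those vectors $(\widetilde Q_\alpha(\omega_x\Vert\sigma))_{x=1}^\ell$ whose entries are all finite. We need $C$ to meet $U\equiv(-\infty,q)^\ell$.

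Suppose it does not, and let $p$ separate the two sets. Since $U$ is unbounded below in each coordinate, $p$ has nonnegative entries. Normalize it to a probability vector, so that $p\cdot c\ge q$ on $C$. For $0<\varepsilon<1$, the positive probabilities $p'(x)=(1-\varepsilon)p(x)+\varepsilon/\ell$ satisfy

$$
\sum_xp'(x)\,\widetilde Q_\alpha(\omega_x\Vert\sigma)\ge(1-\varepsilon)q
$$

for every state $\sigma$, trivially so if some term is infinite. For small $\varepsilon$ this contradicts (3.4), which proves (4.2).

Now put

$$
G_{xj}\equiv\Big(\sigma_j^{\frac{\theta-1}2}\,\omega_x\,\sigma_j^{\frac{\theta-1}2}\Big)^{\alpha},
\qquad
V_{xj}(z)\equiv\sigma_j^{\frac{1-z}2}\,G_{xj}^{\frac z2}.
\tag{4.3}
$$

The entries of $V_{xj}$ are linear combinations of functions $e^{cz}$ with $c$ real, so they are entire and bounded on $\mathbb S$. Hence

$$
\omega_x(z)\equiv\sum_j\lambda_jV_{xj}(z)V_{xj}(z)^\dagger
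=\sum_j\lambda_j\,\sigma_j^{\frac{1-z}2}\,G_{xj}^{\operatorname{Re}z}\,\sigma_j^{\frac{1-\bar z}2}
\tag{4.4}
$$

is a family. Consider its $j$th term.

- At $z=\theta$ it equals $\lambda_j\omega_x$, because $\operatorname{supp}\omega_x\subseteq\operatorname{supp}\sigma_j$.
- At $z=it$ it is at most $\lambda_j\sigma_j$, because $G_{xj}^0\le I$.
- At $z=1+it$ its trace is $\lambda_j\operatorname{Tr}G_{xj}=\lambda_j\widetilde Q_\alpha(\omega_x\Vert\sigma_j)$.

Summing over $j$ gives (4.1) with $\sigma\equiv\sum_j\lambda_j\sigma_j$. ∎

**Lemma 2.** *Let $\gamma_y\ge0$ be finitely many operators whose sum is a state $\beta\prec(\tau,r)$. Suppose that $\omega_y\prec(\sigma,q)$ for every $y$. Then, for every channel $\mathcal D$,*

$$
\mathcal D\Big(\sum_y\omega_y\otimes\gamma_y\Big)\prec\big(\mathcal D(\sigma\otimes\tau),\,qr\big).
\tag{4.5}
$$

*Proof.* Let $\beta(z)=V(z)V(z)^\dagger$ and $\omega_y(z)$ be the given families, and let $W$ be the Moore–Penrose inverse of $V(\theta)$. Define

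$$
\gamma_y(z)\equiv V(z)\,W\gamma_yW^\dagger\,V(z)^\dagger.
\tag{4.6}
$$

This is a family, with factor $V(z)W\gamma_y^{1/2}$. The operator $V(\theta)W$ is the orthogonal projection onto $\operatorname{supp}\beta$, which contains $\operatorname{supp}\gamma_y$. Hence $\gamma_y(\theta)=\gamma_y$. The operator $WV(\theta)$ is also an orthogonal projection, so $W\beta W^\dagger\le I$. Hence $\sum_y\gamma_y(z)\le\beta(z)$ for all $z$.

The family $\eta(z)\equiv\sum_y\omega_y(z)\otimes\gamma_y(z)$ therefore equals $\sum_y\omega_y\otimes\gamma_y$ at $z=\theta$, and it satisfies

$$
\eta(it)\le\sigma\otimes\sum_y\gamma_y(it)\le\sigma\otimes\tau,
\qquad
\operatorname{Tr}\eta(1+it)\le q\sum_y\operatorname{Tr}\gamma_y(1+it)\le qr.
$$

Since $\mathcal D$ preserves order and trace, the family $\mathcal D(\eta(z))$ proves (4.5). ∎

We can now prove the main theorem of [DW18].

**Theorem 3** (Ding and Wilde). *Consider an $n$-round protocol of rate $R$ over a channel $\mathcal N$ with classical feedback, as in Section 3.2. Suppose that $\mathcal N$ is entanglement-breaking, or that the encoder is nonentangling, or more generally that* (S) *holds. Then*

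$$
p_{\rm succ}\le2^{-n\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\left(R-\widetilde\chi_\alpha(\mathcal N)\right)}.
$$

*Proof.* Fix $\alpha>1$ and $q>q_\alpha$. As $m$, $k$, and $y$ vary, only finitely many outputs $\mathcal N(\rho^m_{k,y})$ occur in (3.2). By Lemma 1, a single state $\sigma$ satisfies $\mathcal N(\rho^m_{k,y})\prec(\sigma,q)$ for all of them. Define states, independent of $m$, by

$$
\tau_0\equiv\beta_0^m,\qquad\tau_k\equiv\mathcal D_k(\sigma\otimes\tau_{k-1}).
$$

The constant family shows that $\beta_0^m\prec(\tau_0,1)$. Applying Lemma 2 to (3.2) in each round gives $\beta_n^m\prec(\tau_n,q^n)$. Let $\beta_n^m(z)$ be the corresponding families, and set

$$
P(z)\equiv\frac1L\sum_m\operatorname{Tr}[\Lambda_m\beta_n^m(z)].
$$

Since $\Lambda_m\ge0$ and $\sum_m\Lambda_m=I$,

$$
P(\theta)=p_{\rm succ},\qquad
P(it)\le\frac1L\sum_m\operatorname{Tr}[\Lambda_m\tau_n]=\frac1L,\qquad
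P(1+it)\le q^n.
\tag{4.7}
$$

The maps $\operatorname{Tr}[\Lambda_m\,\cdot\,]$ are completely positive, so $P$ is a scalar family. That is, $P(z)=v(z)v(z)^\dagger$ for a row vector $v$ that is entire and bounded on $\mathbb S$. The function $g(z)\equiv v(z)v(\theta)^\dagger$ is then entire and bounded on $\mathbb S$. It satisfies $g(\theta)=p_{\rm succ}$, and $|g(z)|^2\le p_{\rm succ}P(z)$ by the Cauchy–Schwarz inequality. The three-lines theorem and (4.7) give

$$
p_{\rm succ}^2\le p_{\rm succ}\,L^{-(1-\theta)}q^{n\theta}.
$$

Let $q\searrow q_\alpha$. Since $L\ge2^{nR}$ and $1-\theta=(\alpha-1)\theta=\frac{\alpha-1}\alpha$, we obtain

$$
p_{\rm succ}\le2^{-n\frac{\alpha-1}\alpha\left(R-\widetilde\chi_\alpha(\mathcal N)\right)}.
$$

This holds for every $\alpha>1$, which is the claim. ∎

**Corollary 4** (Strong converse [DW18]). *For every $R>\chi(\mathcal N)$ there is a constant $c>0$, depending only on $\mathcal N$ and $R$, such that every $n$-round protocol of rate $R$ covered by Theorem 3 has $p_{\rm succ}\le2^{-cn}$.*

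*Proof.* By Appendix A, some $\alpha>1$ satisfies $\widetilde\chi_\alpha(\mathcal N)<R$. Take $c=\frac{\alpha-1}\alpha(R-\widetilde\chi_\alpha(\mathcal N))$. ∎

## 5 Conclusion

The bound of Ding and Wilde is a weighted geometric mean of two elementary estimates. If the receiver's operators all lie below one fixed state, he does no better than by guessing. If they all have trace at most $q^n$, no measurement outcome has weight greater than $q^n$. For commuting operators, the $j$th term of (4.4) is $\lambda_j\,\omega_x^{\alpha\operatorname{Re}z}\sigma_j^{1-\alpha\operatorname{Re}z}$, so the deformation is a noncommutative form of exponential tilting.

Separability is used only to obtain (3.2), where it lets us deform the new channel output and the receiver's memory separately. The argument as given does not cover protocols in which a channel input is entangled with that memory.

## Appendix A: The limit $\alpha\searrow1$

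Corollary 4 needs the known inequality $\limsup_{\alpha\searrow1}\widetilde\chi_\alpha(\mathcal N)\le\chi(\mathcal N)$ [WWY14, DW18]. Theorem 3 does not depend on it. Here is a direct proof.

Let $d$ be the output dimension, fix $\varepsilon\in(0,1)$, and put $s\equiv\alpha-1$. All error terms below refer to $s\searrow0$. They are uniform over states $\omega$ and states $\sigma\ge\varepsilon I/d$. The operator $Y\equiv\sigma^{-s/(2\alpha)}\omega\,\sigma^{-s/(2\alpha)}$ satisfies

$$
Y=\omega+O(s),\qquad
\operatorname{Tr}Y=\operatorname{Tr}[\omega\sigma^{-s/\alpha}]=1-s\operatorname{Tr}[\omega\ln\sigma]+O(s^2).
$$

Taylor's theorem gives $u^{1+s}=u+su\ln u+O(s^2)$, uniformly for $u$ in a bounded subset of $[0,\infty)$. Also, $Y\mapsto\operatorname{Tr}[Y\ln Y]$ is uniformly continuous on bounded sets of positive semidefinite operators. Therefore

$$
\widetilde Q_\alpha(\omega\Vert\sigma)=\operatorname{Tr}Y^{1+s}
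=1+s\operatorname{Tr}[\omega(\ln\omega-\ln\sigma)]+o(s).
\tag{A.1}
$$

Given an ensemble with average output $\bar\omega$, choose $\sigma=(1-\varepsilon)\bar\omega+\varepsilon I/d$. This state commutes with $\bar\omega$, and comparing eigenvalues gives

$$
-\operatorname{Tr}[\bar\omega\log\sigma]\le H(\bar\omega)-\log(1-\varepsilon).
$$

Averaging (A.1) over the ensemble and using (1.1) and (3.4), we find

$$
q_\alpha\le1+s\ln2\,\big[\chi(\mathcal N)-\log(1-\varepsilon)\big]+o(s).
$$

Since $\ln q_\alpha\le q_\alpha-1$, it follows that $\widetilde\chi_\alpha(\mathcal N)\le\chi(\mathcal N)-\log(1-\varepsilon)+o(1)$. Let $s\searrow0$ and then $\varepsilon\searrow0$. ∎
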